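# A Short Convergence Proof for Quantized Parallel Restarted SGD under Ring All-Reduce and Gossip

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized Parallel Restarted SGD (QPRSGD) trains a model on $M$ workers without a central server. Each of its $N$ rounds consists of $K$ local steps and one quantized exchange. Wu et al. stated two convergence theorems for it, one for Ring All-Reduce (RAR) and one for gossip. We treat both with four short lemmas, all expressed in a single mean-square norm over the entire run. For RAR we prove their theorem in full, under weaker hypotheses and with smaller constants. Their gossip theorem is false as printed. We prove it with the single additional term $L\gamma\sigma^2/M$, and show that no smaller multiple of this term suffices. The resulting rate is $O(1/\sqrt{NKM})$, and a quadratic example rules out the announced rate $O(1/\sqrt{NK^2M})$.

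## I. Introduction

Distributed training is often limited by the network. Workers can respond by communicating less often, as in local SGD [2], [3], or by sending fewer bits, as in QSGD [4]. QPRSGD, introduced by Wu et al. [1], does both and needs no parameter server.

Its analysis has to control errors that feed one another. Local steps drive the workers apart, their disagreement enlarges the messages, and larger messages carry more rounding noise. The analysis in [1] follows these effects through nine lemmas, besides two on the quantizer, and many pages of nested sums. We know of no later proof of either theorem.

Both theorems concern only averages over the whole run, so we take that average as a norm from the outset. Local steps and averaging over workers then become a bounded operator and an orthogonal projection. Each feedback loop becomes an inequality between a few numbers.

| Statement in [1] | Outcome | Location |
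|---|---|---|
| Theorem 1 (RAR) | Proved and strengthened | Theorem 1, Remark 1 |
| Theorem 2 (gossip) | False as printed, proved with one necessary term added | Theorem 2, Remark 3, Proposition 1(a) |
| Gossip rate $O(1/\sqrt{NK^2M})$ | False, replaced by $O(1/\sqrt{NKM})$ | Corollary 2.1, Proposition 1(b) |

This paper contributes the following.

- For RAR, we give a short proof that keeps every explicit constant of [1] or improves it. The key step is one use of Pythagoras' theorem: the part of the gradient error that biases the average model cannot also separate the workers.
- For gossip, we obtain the corrected theorem without expanding powers of the mixing matrix or exchanging double sums.
- We solve one instance exactly to show that the correction is unavoidable.

Section II discusses earlier work, and Section III sets up the norm. Section IV proves the two theorems. Section V contains the example, and Section VI concludes. No proof relies on a cited result.

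## II. Related Work

**Parameter Server (PS).** Applying smoothness to the average of the local models is standard [2], [3], [5]. Treating quantization as one more zero-mean step of that average appears in FedPAQ [6] and in [1]. We use both ideas. Accumulated sampling noise is correlated with later gradients, and the usual remedy separates the two at the cost of a factor of two, as in [7]. Lemmas 1 and 3 avoid that loss where it would spoil the constants of [1].

**All-Reduce (AR).** On a ring, a partial sum is rounded again at every hop. A second-moment recursion along the ring, and the constant $C_1$ below, come from [1]. Later work bounds this cascading error assuming bounded gradients [8], or estimates it heuristically [9]. Lemma 2 also uses the orthogonality of different workers' noise.

**Gossip.** For $K=1$, the algorithm is DCD-PSGD of Tang et al. [10], which is the closest predecessor of [1]. Bounding time-summed disagreement and compression noise by each other is their idea, and their bound contains the term missing from [1]. Koloskova et al. [11] cover local steps on general graphs, and Takezawa et al. [12] sharpen the dependence of decentralized SGD on the graph. Neither treats compression.

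Closing a loop of norm inequalities between whole trajectories is the small-gain method, brought to distributed optimization by Nedić, Olshevsky and Shi [13]. The triangle inequality taken jointly over workers and randomness is also used, for example, in [14].

## III. Preliminary

**Problem Setting.** The workers minimize
$$F(x)=\frac1M\sum_{m=1}^M F_m(x),\qquad F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f_m(x,\xi),\qquad x\in\mathbb R^d .$$
They start from a common point $x_1$ with $\Delta:=F(x_1)-\inf F<\infty$ and use a constant stepsize $\gamma>0$. Every sample and every call to the quantizer uses fresh independent randomness. We write $|\cdot|$ for the Euclidean norm and keep the assumptions of [1].

**Assumption 1.** Each $\nabla F_m$ is $L$-Lipschitz. The stochastic gradients are unbiased, and for all $x$ and $m$,
$$\mathbb E|\nabla f_m(x,\xi)-\nabla F_m(x)|^2\le\sigma^2,\qquad \frac1M\sum_{j=1}^M|\nabla F_j(x)-\nabla F(x)|^2\le\kappa^2 .$$

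In particular,
$$F(x-u)\le F(x)-\nabla F(x)^{\top}u+\tfrac L2|u|^2. \tag{1}$$

**Quantization Method.** The quantizer $Q_s$ of [4] rounds each coordinate of $u\in\mathbb R^{d'}$, randomly and without bias, to one of the two adjacent multiples of $|u|/s$. It fixes $0$ and commutes with positive scaling. A random variable confined to an interval of length $\ell$ has variance at most $\ell^2/4$, so
$$\mathbb E\,Q_s(u)=u,\qquad \mathbb E|Q_s(u)-u|^2\le\frac{d'}{4s^2}|u|^2. \tag{2}$$

**Definition and Notation.** Put
$$\eta=L\gamma,\qquad \tau=K(K-1)\eta^2,\qquad \theta^2=\tfrac12(K-1)(K-2)\eta^2,\qquad \omega=\frac d{4s^2}.$$
An *array* is a family $Y=(Y_{n;k})$ of random $d\times M$ matrices, indexed by rounds $1\le n\le N$ and local steps $0\le k<K$. Column $m$ belongs to worker $m$. We use the Hilbert norm
$$\|Y\|^2=\frac1{NKM}\sum_{n,k}\mathbb E\|Y_{n;k}\|_F^2$$
with the following conventions.

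- A vector stands for the matrix with $M$ copies of it as columns. A quantity indexed only by $n$ is constant in $k$.
- $\bar Y$ is the average of the columns and $Y^\perp=Y-\bar Y$. Thus $\|Y\|^2=\|\bar Y\|^2+\|Y^\perp\|^2$.
- $\partial F(Y)$ applies $\nabla F_m$ to column $m$ of $Y$.
- $(TY)_n=\frac1K\sum_{k}Y_{n;k}$ and $(SY)_{n;k}=\eta\sum_{j<k}Y_{n;j}$. Both operators commute with column averaging.

Round $n$ starts from the models $\tilde X_n$, whose average is $\tilde x_n$. Under both paradigms the local steps are
$$X_{n;0}=\tilde X_n,\qquad X_{n;k+1}=X_{n;k}-\gamma G_{n;k},$$
where $G$ holds the stochastic gradients. Write
$$A=\partial F(X),\qquad Z=G-A,\qquad H=\|\bar A\|^2,\qquad y=L\|X-\tilde X\|=\|SG\|.$$
Gradients grow at most linearly, so all these norms are finite by induction on the steps.

We record three groups of elementary facts. First, the column average of $\partial F(\bar Y)$ is $\nabla F(\bar Y)$, and Assumption 1 gives
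$$\|\partial F(Y)-\partial F(Y')\|\le L\|Y-Y'\|,\qquad \|\partial F(\bar Y)^\perp\|\le\kappa. \tag{3}$$

Second, $(SY)_{n;k}$ is a sum of $k$ terms, one of which vanishes if $k\ge1$ and $Y_{n;0}=0$. Applying Cauchy–Schwarz and summing over $k$ gives
$$\|TY\|\le\|Y\|,\qquad \|SY\|^2\le\frac\tau2\|Y\|^2,\qquad \|SY\|\le\theta\|Y\|\ \text{ if all }Y_{n;0}=0. \tag{4}$$

Third, each column of $Z_{n;k}$ has mean zero given the past and the other columns. These noise vectors are therefore orthogonal to one another and to everything determined before they are drawn. Hence
$$\|G\|^2\le\sigma^2+\|A\|^2,\qquad \|G^\perp\|^2\le\sigma^2+\|A^\perp\|^2,\qquad \|\bar G\|^2\le\frac{\sigma^2}M+H. \tag{5}$$
Likewise $\|SZ\|^2\le\tau\sigma^2/(2K)$, and the column average carries exactly a fraction $1/M$ of $\|SZ\|^2$. Thus
$$\|S\bar Z\|^2\le\frac{\tau\sigma^2}{2KM},\qquad \|SZ^\perp\|^2\le\frac{(M-1)\tau\sigma^2}{2KM}. \tag{6}$$

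One lemma serves both paradigms.

**Lemma 1 (Partial averages).** *For each coordinate $i$, fix a set $J_i$ of $m$ workers. Let $\Pi$ map a matrix $Y$ to the vector with entries $\frac1M\sum_{j\in J_i}Y_{ij}$. Then $\|\Pi Y\|^2\le\frac mM\|Y\|^2$ for every array $Y$, and*
$$\|\Pi TG\|^2\le\frac{\sigma^2}{KM}+\frac{2\sigma y}M\sqrt{\frac mK}+\|\Pi A\|^2 .$$

*Proof.* The first claim is Cauchy–Schwarz in each coordinate. For the second, expand $\|\Pi TZ+\Pi TA\|^2$. Orthogonality of the noise gives $\|\Pi TZ\|^2\le\sigma^2/(KM)$, and (4) gives $\|\Pi TA\|\le\|\Pi A\|$. Since $\tilde X_n$ is determined before round $n$, we may replace $A$ in the cross term by $A-\partial F(\tilde X)$. This array has norm at most $y$, so the cross term is at most $2(\sigma/\sqrt{KM})\sqrt{m/M}\,y$. ∎

## IV. Quantized Parallel Restarted SGD

### A. Ring All-Reduce (RAR) Paradigm

#### 1) Model Design

All workers share the synchronized model, so $\tilde X=\tilde x$. As in Algorithm 1 of [1], the coordinates are split into $M$ segments of length $d/M$. Each segment visits all workers in a fixed order, which may depend on the segment. A worker adds its own update to the segment, quantizes the sum and forwards it.

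Let $\Pi_m$ be the map of Lemma 1 in which $J_i$ consists of the first $m$ workers visited by coordinate $i$. After division by $\gamma KM$, the exact partial sums are $u_m=\Pi_mTG$, with $u_0=0$. The transmitted ones are
$$\hat u_0=0,\qquad \hat u_m=Q_s(\hat u_{m-1}+u_m-u_{m-1}),$$
where $Q_s$ acts on each segment separately. With $e=\hat u_M-u_M$, round $n$ ends at
$$\tilde x_{n+1}=\tilde x_n-\gamma K(\hat u_M)_n=\bar X_{n;K}-\gamma Ke_n. \tag{7}$$

#### 2) Theoretical Analysis

Put $q=\omega/M$ and
$$C_0=\frac{\exp(\omega)-1}M,\qquad C_1=\frac{\exp(\omega)}M+\frac{(1+q)^{M-1}-1}{\omega}-1 .$$
The second constant is that of [1]. With $g_j=(1+q)^j-1$, summing a geometric series gives
$$MC_1=\exp(\omega)-1+\sum_{j=0}^{M-2}g_j,\qquad\text{so}\qquad g_M\le MC_0\le MC_1. \tag{8}$$

We first bound the rounding error.

**Lemma 2.** *Given everything up to the end of the local steps of round $n$, the error $e_n$ has mean zero. Moreover,*
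$$\|e\|^2\le\frac{2C_0\sigma^2}K+4C_1\left(\|\nabla F(\bar X)\|^2+\kappa^2+y^2\right).$$

*Proof.* Every rounding is conditionally unbiased. Hence each $\hat u_m-u_m$ has conditional mean zero and is orthogonal to all the exact partial sums. By (2),
$$\|\hat u_m-u_m\|^2\le(1+q)\|\hat u_{m-1}-u_{m-1}\|^2+q\|u_m\|^2 .$$
Therefore $\|e\|^2\le\sum_{m=1}^M c_m\|u_m\|^2$, where $c_m=q(1+q)^{M-m}$.

Let $B^2=\|\nabla F(\bar X)\|^2+\kappa^2$. Since $L\|X^\perp\|\le y$, (3) gives $\|A\|\le B+y$. Lemma 1, together with $2By\le\frac32B^2+\frac23y^2$, yields
$$M\|u_m\|^2\le\frac{2\sigma^2}K+m\left(y^2+(B+y)^2\right)\le\frac{2\sigma^2}K+\frac{8m}3(B^2+y^2).$$

It remains to sum the weights. Since $\sum_{m\ge i}c_m=g_{M-i+1}$, (8) gives
$$\sum_m c_m=g_M\le MC_0,\qquad \sum_m mc_m=\sum_{j=1}^Mg_j\le MC_1+g_{M-1}\le\tfrac32MC_1 .$$
The last step is trivial for $M=1$. For $M\ge2$ it follows from convexity, as $2g_{M-1}\le g_M+g_{M-2}\le MC_1$. ∎

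Next we bound the drift $y$ jointly with the gradient bias $b=\|\bar A-\nabla F(\bar X)\|$.

**Lemma 3.** *If $0<\delta\le1-4\theta^2$, then $b\le y$ and*
$$\frac{b^2+y^2}2\le\frac\tau{2\delta}\left(\frac{M+1}{MK}\sigma^2+\kappa^2\right)+\tau H .$$

*Proof.* Let $v=\|SG^\perp\|=L\|X^\perp\|$ and $w=\|S\bar G\|=L\|\bar X-\tilde x\|$, so that $y^2=v^2+w^2$. Decompose
$$G=\big(Z+\partial F(\tilde x)\big)+R'+R,\qquad R'=\partial F(\bar X)-\partial F(\tilde x),\qquad R=A-\partial F(\bar X).$$
By (3) and Pythagoras' theorem,
$$\|R'\|\le w,\qquad b^2+\|R^\perp\|^2=\|R\|^2\le v^2 .$$
In particular $b\le y$.

Put $a=\|S(Z+\partial F(\tilde x))^\perp\|$. Both $R$ and $R'$ vanish at $k=0$, so (4) gives $v\le a+\theta w+\theta\|R^\perp\|$. Apply Cauchy–Schwarz with the weights $\delta,2\theta^2,2\theta^2$, whose sum is at most one:
$$v^2\le\frac{a^2}\delta+\frac{w^2}2+\frac{v^2-b^2}2,\qquad\text{that is,}\qquad \frac{b^2+y^2}2\le\frac{a^2}\delta+w^2 .$$
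The noise of round $n$ is orthogonal to functions of $\tilde x_n$. Thus (3), (4) and (6) give
$$a^2\le\frac\tau2\left(\frac{M-1}{MK}\sigma^2+\kappa^2\right),\qquad w^2\le2\|S\bar Z\|^2+2\|S\bar A\|^2\le\frac{\tau\sigma^2}{MK}+\tau H .$$
Substitute these bounds and use $\delta\le1$. ∎

**Theorem 1.** *Let Assumption 1 hold and put $\beta=4K\eta C_1$. Suppose that $\epsilon,\delta\in(0,1)$ satisfy*
$$\beta\le1-\epsilon,\qquad 2(K-1)(K-2)\eta^2\le1-\delta,\qquad \eta+(1+\beta)\tau\le1. \tag{9}$$
*Then, under RAR, for every $N\ge1$,*
$$\begin{aligned}\frac1{NK}\sum_{n,k}\mathbb E|\nabla F(\bar X_{n;k})|^2\le{}&\frac{1+\beta}{\delta\epsilon}\left(\frac{(M+1)\sigma^2}{2M}+\frac{K\kappa^2}2\right)(K-1)\eta^2\\&+\frac\eta\epsilon\left(2C_0\sigma^2+4KC_1\kappa^2+\frac{\sigma^2}M\right)+\frac{2\Delta}{NK\gamma\epsilon}.\end{aligned} \tag{10}$$

*Proof.* In round $n$, the average model takes the $K$ steps $-\gamma\bar G_{n;k}$ and then the conditionally zero-mean step $-\gamma Ke_n$ of (7). Sum (1) over all these steps, take expectations and multiply by $2/(NK\gamma)$:
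$$2\langle\nabla F(\bar X),\bar A\rangle\le\frac{2\Delta}{NK\gamma}+\eta\|\bar G\|^2+K\eta\|e\|^2 .$$
The left side equals $\|\nabla F(\bar X)\|^2+H-b^2$. By (5) and Lemma 2,
$$(1-\beta)\|\nabla F(\bar X)\|^2+(1-\eta)H\le\frac{2\Delta}{NK\gamma}+\frac{\eta\sigma^2}M+2\eta C_0\sigma^2+\beta\kappa^2+b^2+\beta y^2 .$$
Since $b\le y$ and $\beta\le1$, we have $b^2+\beta y^2\le(1+\beta)(b^2+y^2)/2$. Now apply Lemma 3. By (9), the resulting term $(1+\beta)\tau H$ is at most $(1-\eta)H$, and $1-\beta\ge\epsilon$. This gives (10). ∎

**Remark 1 (Theorem 1 of [1] follows).** The bound in [1] is (10) with $K\kappa^2/2$ increased to $2K\kappa^2$ and $C_0$ increased to $C_1$. With $D=1-2(K+1)(K-2)\eta^2$, its hypotheses are
$$\frac{(8C_1\eta^2+(K-1)\eta+2C_1)K\eta}D\le\frac{1-\epsilon}2,\qquad D\ge\delta,\qquad \eta+\frac{(1+\beta)\tau}D<1 .$$
Since $0<D\le1+4\eta^2$, the first implies $\beta\le1-\epsilon$. The other two imply the rest of (9), because $D\le1-4\theta^2\le1$ when $K\ge2$, while $\tau=\theta=0$ when $K=1$.

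**Remark 2.** The proof in [1], in its estimate of $T_1$ and in its drift lemma, treats $\sum_kZ_{n;k}$ as orthogonal to $\sum_kA_{n;k}$. This can fail. With bounded noise and a loss equal to $-x^2/2$ near $x_1=0$, one has $A_{1;1}=\gamma Z_{1;0}$ for small $\gamma$. The proof above does not use that orthogonality.

Substituting a stepsize, with $\epsilon=1-\beta$ and $\delta=1/2$, gives the rate.

**Corollary 1.1.** *Take $\gamma=\sqrt M/(L\sqrt{NK})$. As $N\to\infty$ with the other parameters fixed,*
$$\|\nabla F(\bar X)\|^2\le\frac{2L\Delta+(2\exp(\omega)-1)\sigma^2+4KMC_1\kappa^2}{\sqrt{NKM}}+O(1/N).$$

**Linear Speedup.** The contribution of the sampling noise has linear speedup for every $M$. Only the heterogeneity term $KMC_1\kappa^2$ has to be kept bounded.

### B. Gossip Paradigm

#### 1) Model Design

Let $M\ge2$, and let $W$ be a symmetric doubly stochastic matrix with eigenvalues $1=\lambda_1\ge\dots\ge\lambda_M$. In Algorithm 2 of [1], a worker averages its neighbours' synchronized models, adds its local update and quantizes the resulting change of its own model. With $Q_s$ acting on each column,
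$$V_n=(TG)_n+\frac{\tilde X_n(I-W)}{\gamma K},\qquad \tilde X_{n+1}=\tilde X_n-\gamma K\,Q_s(V_n).$$
In terms of the rounding error $E_n=Q_s(V_n)-V_n$, this reads
$$\tilde X_{n+1}=\tilde X_nW-\gamma K(TG+E)_n. \tag{11}$$
Given everything before the rounding, the columns of $E_n$ are independent and have mean zero. Hence $\|\bar E\|^2=\|E\|^2/M$, and (2) gives $\|E\|^2\le\omega\|V\|^2$.

#### 2) Theoretical Analysis

The network conditions are those of [1].

**Assumption 2.** The numbers $\rho=\max_{i\ge2}|\lambda_i|$ and $\mu=\max_{i\ge2}|1-\lambda_i|$ satisfy $\rho<1$ and $d\mu^2<s^2(1-\rho)^2$.

Put $r=\mu/(1-\rho)$. Then $r\ge1$ and $\omega r^2<1/4$. The constants called $D_2'$ and $D_3'$ in [1] are
$$D_2=\frac{2\omega(1+2r^2)}{1-4\omega r^2},\qquad D_3=\frac{D_2}{1-\rho^2}+\frac1{(1-\rho)^2}.$$
We also write
$$\alpha=K\eta,\qquad \zeta=\alpha^2+\tau,\qquad \chi=\min\{2,\tfrac23D_2\},\qquad v=L\|X^\perp\|,\qquad P=\sigma^2+\|A^\perp\|^2 .$$
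By (5), $\|G^\perp\|^2\le P$ and $\|G\|^2\le P+H$.

**Lemma 4.** *Under Assumptions 1 and 2,*
$$\|E\|^2\le\chi P+\frac H2,\qquad v^2\le\zeta\left(\frac32D_3P+\frac H{2(1-\rho)}\right).$$

*Proof.* Let $z=\|\tilde X^\perp\|/(\gamma K)$. Since $\tilde X_1^\perp=0$, replacing $n$ by $n+1$ cannot decrease this norm. So (11) and convexity give
$$z^2\le(\rho z+\sqrt P)^2+\|E\|^2\le\rho z^2+\frac P{1-\rho}+\|E\|^2,$$
and hence
$$z^2\le\frac P{(1-\rho)^2}+\frac{\|E\|^2}{1-\rho}. \tag{12}$$
In the other direction,
$$\frac{\|E\|^2}\omega\le\|T\bar G\|^2+2\|TG^\perp\|^2+2\mu^2z^2\le2P+H+2r^2\left(P+\|E\|^2\right).$$
Solving for $\|E\|^2$, and using $r\ge1$ and $\omega r^2<1/4$, gives
$$\|E\|^2\le\frac{2\omega(1+r^2)P+\omega H}{1-2\omega r^2}\le\chi P+\frac H2 .$$

Finally, $LX^\perp=L\tilde X^\perp-SG^\perp$. By (4) and Cauchy–Schwarz,
$$v^2\le\left(\alpha z+\sqrt{\tau P/2}\right)^2\le\zeta\left(z^2+P/2\right).$$
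Insert (12) and the bound on $\|E\|^2$, and note that $\frac1{(1-\rho)^2}+\frac12+\frac\chi{1-\rho}\le\frac32D_3$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $8\zeta D_3\le1$. Then, under gossip, for every $N\ge1$,*
$$\frac1N\sum_{n=1}^N\mathbb E|\nabla F(\tilde x_n)|^2+(1-2\alpha)H\le\frac{2\Delta}{NK\gamma}+\frac{\eta\sigma^2}M+\frac{4\alpha^2D_3+\tau+\alpha D_2/M}{1-2\zeta D_3}\,(\sigma^2+4\kappa^2). \tag{13}$$

*Proof.* We have $2\tau\le\zeta\le2\alpha^2$, $\zeta\le(1-\rho)^2/8$ and $\chi^2\le2D_3$. Together with $8\zeta D_3\le1$, these give
$$\zeta\le\frac{\alpha(1-\rho)}2,\qquad \tau\le\min\left\{\frac\alpha4,\frac1{16}\right\},\qquad \alpha\chi\le\frac12. \tag{14}$$
Lemma 4 therefore yields $v^2\le\frac32\zeta D_3P+\frac\alpha4H$. By (3), $P\le\sigma^2+(\kappa+v)^2\le\sigma^2+4\kappa^2+\frac43v^2$. Solving for $P$, with $1-2\zeta D_3\ge\frac34$, gives
$$P\le\frac{\sigma^2+4\kappa^2}{1-2\zeta D_3}+\frac49\alpha H. \tag{15}$$

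By (11), $\tilde x_{n+1}=\tilde x_n-\gamma K(T\bar G+\bar E)_n$. Summing (1) over the rounds and expanding $2\langle\nabla F(\tilde x),\bar A\rangle$ as before gives
$$\|\nabla F(\tilde x)\|^2+H\le\frac{2\Delta}{NK\gamma}+\|\bar A-\nabla F(\tilde x)\|^2+\alpha\|T\bar G\|^2+\frac\alpha M\|E\|^2. \tag{16}$$
By (3), and by Lemma 1 with $m=M$,
$$\|\bar A-\nabla F(\tilde x)\|^2\le L^2\|X-\tilde x\|^2\le v^2+y^2,\qquad \alpha\|T\bar G\|^2\le\frac{\eta\sigma^2}M+\alpha H+\frac{2\alpha\sigma y}{\sqrt{KM}} .$$
The last fraction is at most $y^2+\tau P/2$. Indeed, $y=0$ if $K=1$, and $\alpha^2/(KM)\le\tau/2$ if $K\ge2$.

Now use $2y^2\le\tau(P+H)$, the bounds on $v^2$ and $\|E\|^2$, $\tau\le\alpha/4$ and $M\ge2$. The last three terms of (16) sum to at most
$$\frac{\eta\sigma^2}M+\Lambda P+\frac74\alpha H,\qquad\text{where}\qquad \Lambda=\frac32\zeta D_3+\frac32\tau+\frac{\alpha\chi}M .$$
By (14), $\Lambda\le\frac3{16}+\frac3{32}+\frac14<\frac9{16}$. Substituting (15) thus raises the coefficient of $H$ to at most $2\alpha$. Finally, $\tau\le\alpha^2$ and $D_3\ge1$ give $\Lambda\le4\alpha^2D_3+\tau+\alpha D_2/M$, which proves (13). ∎

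**Remark 3 (Comparison with Theorem 2 of [1]).** Put
$$D_0=1-12(K+1)(K-2)\eta^2,\qquad D_1=\frac{2K-1+24\eta^2}{D_0},$$
$$D_5=\frac{4\alpha^2D_3+\tau+\alpha D_2/M}{1-8K\eta^2D_1D_3},\qquad D_6=1-4\tau D_5-2\alpha .$$
Besides Assumptions 1 and 2, the printed theorem assumes $x_1=0$, $D_0>0$, $8K\eta^2D_1D_3<1$ and $D_6>0$. It asserts that
$$\begin{aligned}\left(1-\frac{4D_5}M\right)\|\nabla F(\tilde x)\|^2+\frac{D_6}K\left\|\overline{\partial F(\tilde X)}\right\|^2\le{}&\frac{2\Delta}{NK\gamma}+D_5\left(\sigma^2+4\kappa^2+\frac{4(K-1)\eta^2}M\right)\\&+\frac{8(K-1)\eta^2D_5}{D_0}\left(\sigma^2+2(2K-1)\kappa^2\right).\end{aligned} \tag{17}$$

Under these hypotheses $D_1\ge2K-1$, so $K\eta^2D_1\ge\zeta$. Hence Theorem 2 applies, and its last fraction is at most $D_5$. Moreover, $0<D_6\le1-2\alpha$, and keeping only the terms $k=0$ of $H$ gives $H\ge\frac1K\|\overline{\partial F(\tilde X)}\|^2$.

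Thus **(17) holds under exactly its printed hypotheses once $\eta\sigma^2/M$ is added to its right side.** A term of this form occurs in the summed descent inequality in the appendix of [1], but is lost at the next equality.

Substituting a stepsize in (13) gives the rate.

**Corollary 2.1.** *Take $\gamma=\sqrt M/(L\sqrt{NK})$. As $N\to\infty$ with the other parameters fixed,*
$$\|\nabla F(\tilde x)\|^2\le\frac{2L\Delta+\sigma^2+KD_2(\sigma^2+4\kappa^2)}{\sqrt{NKM}}+O(1/N).$$

**Effect of $K$.** The gossip corollary of [1] assumes $K^2D_2(\sigma^2+4\kappa^2)\le\Delta\sigma^2/L$. In that range the numerator above is bounded independently of $K$ and $M$, so the rate is $O(1/\sqrt{NKM})$.

## V. An Exactly Solvable Instance

### A. Setup

Take $d=1$, $M\ge2$, $s\ge2$, $x_1=0$ and $W_{ij}=1/M$. Let
$$f_m(x,\xi)=\tfrac12(x-1)^2+\xi x,\qquad \xi\text{ uniform on }\{-1,1\}.$$
Then $L=\sigma=\mu=1$, $\kappa=\rho=0$ and $\Delta=1/2$, so both assumptions hold.

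In one dimension $Q_s$ is the identity, and mixing preserves the average model. Each local step multiplies the error of that average by $1-\gamma$ and adds independent noise of variance $\gamma^2/M$. For $0<\gamma\le1$ and $t=K(n-1)$, it follows that
$$\mathbb E|\nabla F(\tilde x_n)|^2=(1-\gamma)^{2t}+\left(1-(1-\gamma)^{2t}\right)\frac\gamma{M(2-\gamma)}. \tag{18}$$

### B. Results

**Proposition 1.** *On this instance the following hold.*

*(a) For every $c<1$, there are parameters satisfying the hypotheses in Remark 3 for which (17) fails even after $c\,\eta\sigma^2/M$ is added to its right side.*

*(b) For all $N,K,M,s$ and all $0<\gamma\le1$, we have $\|\nabla F(\tilde x)\|^2\ge1/(4\sqrt{NKM})$.*

*Proof.* (a) Fix $M$, and take $K=1$, $\gamma$ small and $s\ge1/\gamma$. Then $D_1=1$, $D_2=O(\gamma^2)$, $D_3=1+O(\gamma^2)$, $D_5=O(\gamma^2)$ and $D_6=1-2\gamma$, so the hypotheses hold. Here $\overline{\partial F(\tilde X)}=\nabla F(\tilde x)$. By (18), the left side of (17) tends to $\gamma/M+O(\gamma^2)$ as $N\to\infty$. The enlarged right side tends to $c\gamma/M+O(\gamma^2)$, which is smaller for small $\gamma$.

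(b) The quantity (18) is always at least $\gamma/(2M)$. By Bernoulli's inequality, it is at least $1/2$ when $t\le1/(4\gamma)$, which covers at least $\min\{N,1/(4K\gamma)\}$ rounds. Its average over the rounds is therefore at least $\gamma/(2M)$ and at least $\min\{1/2,1/(8NK\gamma)\}$. If the minimum is $1/2$, the claim is immediate. Otherwise, take the geometric mean of the two bounds. ∎

On this instance, the gossip corollary of [1] admits any fixed $K$ once $s$ is large, and claims the bound $8/(K\sqrt{NM})+O(1/N)$. Part (b) contradicts this for $K>1024$ and large $N$.

## VI. Conclusion

A single norm over the whole run reduces the analysis of QPRSGD to orthogonality, Cauchy–Schwarz and a few scalar inequalities. The RAR theorem of [1] follows at full strength. The gossip theorem is false as printed, and becomes true after adding $L\gamma\sigma^2/M$, whose coefficient cannot be reduced.

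## References

[1] F. Wu, S. He, Y. Yang, H. Wang, Z. Qu, S. Guo, and W. Zhuang, "On the convergence of quantized parallel restarted SGD for central server free distributed training," arXiv:2004.09125, 2020.

[2] S. U. Stich, "Local SGD converges fast and communicates little," in *ICLR*, 2019.

[3] H. Yu, S. Yang, and S. Zhu, "Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning," in *AAAI*, 2019.

[4] D. Alistarh, D. Grubic, J. Li, R. Tomioka, and M. Vojnovic, "QSGD: Communication-efficient SGD via gradient quantization and encoding," in *NeurIPS*, 2017.

[5] X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, and J. Liu, "Can decentralized algorithms outperform centralized algorithms? A case study for decentralized parallel stochastic gradient descent," in *NeurIPS*, 2017.

[6] A. Reisizadeh, A. Mokhtari, H. Hassani, A. Jadbabaie, and R. Pedarsani, "FedPAQ: A communication-efficient federated learning method with periodic averaging and quantization," in *AISTATS*, 2020.

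[7] S. P. Karimireddy, S. Kale, M. Mohri, S. J. Reddi, S. U. Stich, and A. T. Suresh, "SCAFFOLD: Stochastic controlled averaging for federated learning," in *ICML*, 2020.

[8] F. Wu, S. He, S. Guo, Z. Qu, H. Wang, W. Zhuang, and J. Zhang, "Sign bit is enough: A learning synchronization framework for multi-hop all-reduce with ultimate compression," in *DAC*, 2022.

[9] W. Han, S. Vargaftik, M. Mitzenmacher, and R. Ben Basat, "DynamiQ: Accelerating gradient synchronization using compressed multi-hop all-reduce," arXiv:2602.08923, 2026.

[10] H. Tang, S. Gan, C. Zhang, T. Zhang, and J. Liu, "Communication compression for decentralized training," in *NeurIPS*, 2018.

[11] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *ICML*, 2020.

[12] Y. Takezawa, A. Koloskova, and S. U. Stich, "Improved convergence analysis of topology dependence in decentralized SGD," arXiv:2606.09154, 2026.

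[13] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, 2017.

[14] "On the finite-time analysis of intrinsic decentralized Riemannian optimization," arXiv:2612.47449.
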